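# Deadlines as Instruments: Model-Based Reinforcement Learning Under a Resampled Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model learning in contextual Markov decision processes (C-MDPs) whose hidden context is redrawn at every step and is seen by the expert who generates the data. Past observations then carry no information about the current context, and stationary data do not determine the effects of actions. We show that a deadline removes this obstruction when the expert follows the maximum causal entropy (MaxCausalEnt) principle. Under generic conditions, the drift of the behavior-averaged model with the time remaining determines the interventional transitions and mean rewards. No proxy, external instrument, sensitivity bound, or knowledge of the expert's objective is needed. The result covers arbitrary context spaces when there are two actions, and finite context sets of unknown size when there are more. It fails for three or more actions with a continuum of contexts. When the number of contexts is bounded, a finite horizon suffices.

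## I. Introduction

Model-based reinforcement learning plans with transitions and rewards fitted to data. If the data come from an expert who acted on unrecorded information, the fitted model mixes the effect of an action with the reason it was chosen.

For example, a doctor may treat a patient more readily during a passing episode of distress that never enters the chart. A helpful treatment can then look harmful. Suppose, however, that care ends at a known time. The value of stabilizing the patient changes as that time approaches, and the doctor's choices change with it, while the patient's response to treatment stays the same. We ask whether this variation is enough to remove the confounding.

Venkatesh and Malikopoulos [1] build a surrogate MDP for a finite-horizon C-MDP from a behavior-averaged transition model, MaxCausalEnt learning [2], and proximal off-policy evaluation [3]. Their Remark 2 excludes contexts that are resampled independently, because the past is then useless as a proxy. Longer proxies [4] meet the same obstacle. For such contexts, Kausik et al. [5, Theorem 1] prove that stationary behavior does not identify policy values, and sensitivity models give bounds [5]–[7]. Instrumental-variable methods give point identification from an extra recorded variable, assuming additive confounding [8] or compliance that does not depend on the confounder [9].

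In this paper, we answer the question for resampled contexts. We use a feature of the formulation in [1]: the environment is time-homogeneous, while the expert's control laws are not. We take MaxCausalEnt as a model of the expert who sees the context. The sequence of behavior-averaged models then determines an exact surrogate MDP (Theorem 1), under assumptions that hold for almost every finite model (Theorem 2). We also treat finite horizons (Theorem 3) and show where identification fails (Theorem 4).

The closest identification result we know is that of Gautier and Hoderlein [10], who treat a binary action with random coefficients in the selection equation. They require observed instruments whose support has nonempty interior, and one coefficient of constant sign. Here the variable that shifts behavior is the expert's value function. It is unobserved, it takes only one convergent sequence of values, and its coefficients have no sign restriction. Finite-horizon variation has also been used to identify preferences [11], [12], but there the transitions are known or unconfounded, as in [13].

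Several of our tools have precedents. Analytic continuation in covariates appears in [10], [14], and identification at infinity in [15]. Linearization with multiplicatively independent eigenvalues is used to produce Zariski-dense orbits in [16]. Sigmoidal units are separated by their poles in [17].

Section II formulates the problem. Section III develops the identification argument and its limits. Section IV works through a clinical example, and Section V concludes.

## II. Problem Formulation

We consider a C-MDP with states $\mathcal X=\{1,\dots,n\}$ and actions $\mathcal U=\{1,\dots,m\}$, where $2\le m\le n$. Contexts belong to an arbitrary probability space $(\mathcal Z,\nu)$. At each $t=0,\dots,T-1$, the context $Z_t\sim\nu$ is drawn independently of the past and of $X_t$. After action $U_t$,
$$X_{t+1}\sim P(\cdot\mid X_t,Z_t,U_t),\qquad R_t=r(X_t,Z_t,U_t),$$
where $r$ is integrable in $z$. States, actions, and rewards are recorded, and contexts are not.

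### A. The Exact Surrogate

Define vectors in $\mathbb R^{n+1}$ by
$$y(x,z,u)=\big(P(\cdot\mid x,z,u),\,r(x,z,u)\big),\qquad \bar y(x,u)=\int y(x,z,u)\,d\nu(z).$$
Under a policy that does not see the context, $Z_t$ is independent of $U_t$ and the observed history. The MDP with transitions and mean rewards $\bar y$ therefore gives the correct state distributions and value for every such policy. We call it the *exact surrogate*.

### B. The MaxCausalEnt Expert

The expert has a utility $c(x,z,u)$, integrable in $z$, and a terminal utility $V_0\in\mathbb R^n$. Both are unknown. They absorb the temperature, and $c$ need not equal $r$. For $V\in\mathbb R^n$, let
$$Q(x,z,u;V)=c(x,z,u)+\sum_{x'}P(x'\mid x,z,u)V(x'),$$
$$b(u\mid x,z;V)=\frac{e^{Q(x,z,u;V)}}{\sum_{u'}e^{Q(x,z,u';V)}},\qquad \mathcal B(V)(x)=\int\log\sum_u e^{Q(x,z,u;V)}\,d\nu(z).$$
Following [2], set $V_{j+1}=\mathcal B(V_j)$. At time $t=T-1-j$, the expert uses the control law $b(\cdot\mid x,z;V_j)$. A *model* is a tuple $(\mathcal Z,\nu,P,r,c,V_0)$.

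### C. The Identification Problem

We suppose that every state has positive probability at every recorded time. Conditioning on $X_{T-1-j}=x$, the data then determine
$$f_j(x,u)=\int b(u\mid x,z;V_j)\,y(x,z,u)\,d\nu(z),\qquad 0\le j<T.$$
The first $n$ entries of this vector, denoted $p_j(x,u)$, are the joint probabilities of action $u$ and each next state. Normalizing them gives the behavior-averaged transition model of [1]. The observed state transition matrix $M_j$ has rows $\sum_u p_j(x,u)$. None of these quantities depends on $T$, so a longer horizon reveals more of the same sequence.

**Problem 1.** Decide when the sequence $(f_j)$, or a finite part of it, determines $\bar y$.

## III. Solution Approach

We first explain the causal structure and fix notation. We then prove identification from the full sequence, before turning to genericity, finite horizons, and counterexamples.

### A. Causal Inference Perspective

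Given the current state, time is independent of the context and affects the outcome only through the action. It is therefore an instrument. This alone does not identify $\bar y$, since the expert may never come close to choosing one action in every context.

The additional structure is that time acts through the orbit of an analytic map whose Jacobian is observed. We will show that this single orbit determines how the expert would respond to every continuation value, up to a change of origin and scale.

### B. Notation

Let $E=\mathbb R^n/\mathbb R\mathbf 1$, with dimension $d=n-1$ and complexification $E_{\mathbb C}$. The control law depends only on the class $v\in E$ of $V$, and $\mathcal B$ induces a map on $E$, which we denote by the same symbol. Matrices with unit row sums also act on $E$. Let $v_j$ be the class of $V_j$, and define
$$F(v)(x,u)=\int b(u\mid x,z;v)\,y(x,z,u)\,d\nu(z).$$
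Let $M(v)$ be the corresponding state transition matrix. Thus $f_j=F(v_j)$ and $M_j=M(v_j)$. The objects of a second model carry primes.

For $\lambda\in\mathbb C^d$ and $\alpha\in\mathbb N^d$, where $0\in\mathbb N$, write
$$\lambda^\alpha=\prod_i\lambda_i^{\alpha_i},\qquad \lambda^{[j]}=(\lambda_1^j,\dots,\lambda_d^j),\qquad \Lambda=\operatorname{diag}(\lambda).$$
We call $\lambda$ *independent* if $0<|\lambda_i|<1$ for all $i$ and the numbers $\lambda^\alpha$ are pairwise distinct.

### C. Identification of the Exact Surrogate

**Assumption 1.** For every $(x,z)$, the $m$ vectors $P(\cdot\mid x,z,u)$ are affinely independent.

For two actions, this says only that the action affects the next-state distribution. In a context where it has no such effect, the expert's choice does not respond to the deadline.

**Assumption 2.**

(i) The matrices $M_j$ converge to a matrix $M_\infty$ whose eigenvalues $\lambda=(\lambda_1,\dots,\lambda_d)$ on $E_{\mathbb C}$ are independent. Let $\xi_1,\dots,\xi_d$ be corresponding eigenvectors.

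(ii) In the expansion
$$M_j=\sum_{\alpha\in\mathbb N^d}A_\alpha(\lambda^\alpha)^j\qquad (j\text{ large}),\tag{1}$$
the coefficient $M^{(i)}$ of $\lambda_i^j$ satisfies $M^{(i)}\xi_1\ne0$ for every $i$.

Lemma 3 shows that under (i) the expansion exists and is unique. Each $M^{(i)}$ annihilates $\mathbf 1$, so $M^{(i)}\xi_1\in\mathbb C^n$ is well defined. Assumption 2 concerns only the observed state transitions. Part (ii) asks that the deadline visibly excite each of their modes.

**Step 1: Observing the Jacobian of the Bellman operator.** We begin with the usual envelope identity and a consequence of it.

**Lemma 1 (Analyticity and Convergence).** *The maps $\mathcal B$ and $F$ extend holomorphically to $\{\|\operatorname{Im}V\|_\infty<\pi/3\}$, and $D\mathcal B=M$. Under Assumption 2(i), $v_j$ converges to a fixed point $v^*\in E$ of $\mathcal B$, and $M(v^*)=M_\infty$.*

*Proof.* On this domain $|\operatorname{Im}Q|<\pi/3$, so
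$$\operatorname{Re}\sum_u e^{Q}\ge\tfrac12\sum_u e^{\operatorname{Re}Q}.$$
Hence $|b|\le2$, and the principal logarithm of the sum is bounded in modulus by $\max_u|c|+\|V\|_\infty+O(1)$. The integrals are therefore holomorphic and may be differentiated under the integral sign. This gives $D\mathcal B=M$.

Let $\delta_j=V_{j+1}-V_j$. Each coordinate of $\mathcal B$ is convex, so, coordinatewise,
$$M_j\delta_j\le\delta_{j+1}\le M_{j+1}\delta_j.$$
The matrices $M_j-M_\infty$ annihilate constants and tend to zero. Thus $\delta_{j+1}=M_\infty\delta_j+o(\|\delta_j\|_E)$. Choose a norm on $E$ in which $M_\infty$ is a strict contraction. Then $\|\delta_j\|_E$ decays geometrically, so $v_j$ converges. The remaining claims follow by continuity. ∎

**Step 2: Passing from one orbit to an open set.** A convergent sequence need not determine an analytic function of several variables. It does when its rates are independent.

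**Lemma 2 (Uniqueness Along an Orbit).** *Let $\lambda$ be independent and let $G$ be holomorphic near $0\in\mathbb C^d$. If $G(\lambda^{[j]})=0$ for all large $j$, then $G=0$ near $0$.*

*Proof.* Write $G(s)=\sum G_\alpha s^\alpha$ and suppose that some coefficient is nonzero. Since $\lambda^\alpha\to0$ as $|\alpha|\to\infty$, the maximum
$$\rho=\max\{|\lambda^\alpha|:G_\alpha\ne0\}$$
is attained on a finite set $I$ of indices with $G_\alpha\neq0$. All other nonzero terms have $|\lambda^\alpha|\le\rho'$ for some $\rho'<\rho$. Absolute convergence at one point $\lambda^{[j_0]}$ gives
$$0=\rho^{-j}G(\lambda^{[j]})=\sum_{\alpha\in I}G_\alpha(\lambda^\alpha/\rho)^j+o(1).$$
The numbers $\lambda^\alpha/\rho$, $\alpha\in I$, are distinct and have modulus one. Fix $\alpha\in I$, multiply by $(\lambda^\alpha/\rho)^{-j}$, and take Cesàro means in $j$. We obtain $G_\alpha=0$, a contradiction. ∎

Let $H$ be the Hessian of $\mathcal B$ at $v^*$, viewed as a symmetric bilinear map $E_{\mathbb C}\times E_{\mathbb C}\to\mathbb C^n$.

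**Lemma 3 (Linearization).** *Under Assumption 2(i), there is a holomorphic map $h$ from a neighborhood of $0\in\mathbb C^d$ to $E_{\mathbb C}$ such that*
$$h(0)=v^*,\qquad \mathcal B(h(s))=h(\Lambda s),\qquad v_j=h(\lambda^{[j]})\ \text{ for large }j.\tag{2}$$
*There are scalars $a_i$ with $\partial_ih(0)=a_i\xi_i$. The expansion (1) exists, is unique, and satisfies*
$$M^{(i)}=a_iH(\xi_i,\cdot).\tag{3}$$

*Proof.* We use Poincaré's linearization theorem [18, §25]. Suppose a holomorphic map has a fixed point at which its derivative is diagonalizable, with $0<|\lambda_i|<1$ and $\lambda_i\ne\lambda^\alpha$ for all $|\alpha|\ge2$. The theorem states that the map is conjugate to $\Lambda$ by a local biholomorphism.

By Lemma 1 and independence, there is thus a local biholomorphism $g$ with $g(0)=v^*$ and $\mathcal B(g(s))=g(\Lambda s)$. The vector
$$\sigma=\Lambda^{-j}g^{-1}(v_j)\tag{4}$$
is the same for all large $j$. Set $h(s)=g(\sigma_1s_1,\dots,\sigma_ds_d)$. Then (2) holds. Each $\partial_ig(0)$ is a nonzero multiple of $\xi_i$, so $\partial_ih(0)=a_i\xi_i$, with $a_i\ne0$ exactly when $\sigma_i\ne0$.

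The Taylor series of $M\circ h$ gives (1), and Lemma 2 gives uniqueness. Since $M=D\mathcal B$, the chain rule gives (3). ∎

**Remark 1.** Suppose $n=2$ and Assumptions 1 and 2(i) hold. Taking $\xi_1$ real, each coordinate of $H(\xi_1,\xi_1)$ is an average of positive variances. By (2) and (3), Assumption 2(ii) then says exactly that $M_j$ is not eventually constant.

**Step 3: Recovering the expert's value function.** The coordinates $s$ are determined by the data, but the map $h$ is hidden. We now recover it from the observed Jacobian.

**Lemma 4 (Response to Every Continuation Value).** *Suppose two models have $f_j=f_j'$ for all large $j$ and satisfy Assumption 2. Then there are $\kappa\in\mathbb R\setminus\{0\}$ and $w\in E$ such that*
$$F(v)=F'(\kappa v+w)\qquad\text{for all }v\in E.\tag{5}$$

*Proof.* The models share $\lambda$, the $\xi_i$, and the $M^{(i)}$. By (3) and Assumption 2(ii), all $a_i$ and $a_i'$ are nonzero, so $h$ and $h'$ are local biholomorphisms. Symmetry of $H$ gives
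$$a_1M^{(i)}\xi_1=a_1a_iH(\xi_i,\xi_1)=a_iM^{(1)}\xi_i.$$
The left side is nonzero, so the data determine $a_i/a_1$. Hence $a_i'=\kappa a_i$ for all $i$, with a single $\kappa\in\mathbb C\setminus\{0\}$.

By Lemma 2, $F\circ h=F'\circ h'$, and in particular $M\circ h=M'\circ h'$. Differentiating the conjugacy in (2) for both models therefore gives, on $E_{\mathbb C}$,
$$M(h(s))\,Dh(s)=Dh(\Lambda s)\Lambda,\qquad M(h(s))\,Dh'(s)=Dh'(\Lambda s)\Lambda.$$
It follows that $C(s)=Dh(s)^{-1}Dh'(s)$ satisfies
$$C(\Lambda s)\Lambda=\Lambda C(s).$$
If $s^\alpha$ has a nonzero coefficient in the entry $C_{il}$, then $\lambda^\alpha\lambda_l=\lambda_i$. Independence forces $\alpha=0$ and $i=l$. Thus $C(s)=C(0)=\kappa I$, and $h'=\kappa h+w$ for a constant $w$.

For large $j$ we now have $v_j'=\kappa v_j+w$. Both orbits are real, and $v_{j+1}\ne v_j$ because $h$ is injective near $0$. Hence $\kappa$ and $w$ are real. The identity $F\circ h=F'\circ h'$ gives (5) near $v^*$. Both sides of (5) are real analytic on $E$, so it holds everywhere. ∎

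**Step 4: Removing the selection weights.** The function $F$ still weights each context by the expert's propensity. The next lemma shows that it nevertheless determines the unweighted integral.

**Lemma 5 (Total Mass).** *For each $z$, let $\ell_{z,1},\dots,\ell_{z,m}$ be affine functions on $E$, measurable in $z$, with affinely independent slopes. Put $\beta_z=e^{\ell_{z,1}}/\sum_u e^{\ell_{z,u}}$. Let $\mu$ be a finite signed measure with*
$$\int\beta_z(v)\,d\mu(z)=0\qquad\text{for all }v\in E.$$
*If $m=2$, or if $\mu$ has finite support, then $\mu$ has total mass zero.*

*Proof.* Suppose $m=2$. For each $z$, the slope of $\ell_{z,1}-\ell_{z,2}$ is nonzero. By Fubini's theorem, there is a vector $v$ on which this slope is nonzero for $|\mu|$-almost every $z$. For these $z$,
$$\beta_z(\tau v)+\beta_z(-\tau v)\to1\qquad(\tau\to\infty).$$
Dominated convergence proves the claim.

Now suppose $m\ge3$ and $\mu$ has finite support. Group together the contexts whose unordered sets $\{\ell_{z,u}\}_u$ differ by the addition of a common affine function. Choose a representative $\{\ell_{K,u}\}_u$ for each group $K$, and put $D_K=\sum_ue^{\ell_{K,u}}$. Each $\beta_z$ in the group equals $e^{\ell_{K,u}}/D_K$ for some $u$. Collecting terms gives
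$$\sum_K\frac{N_K}{D_K}=0,\qquad N_K=\sum_u\mu_{K,u}e^{\ell_{K,u}},\tag{6}$$
and the total mass of $\mu$ is $\sum_{K,u}\mu_{K,u}$.

The slopes generate a free abelian group $L$ of finite rank. Exponentials with distinct slopes are linearly independent, so (6) is an identity between fractions over the Laurent polynomial ring $\mathbb C[L]$. This ring has unique factorization, and its units are the nonzero multiples of monomials. By the choice of groups, no two $D_K$ differ by a unit.

We claim that each $D_K$ is irreducible. Extend its $m-1$ slope differences to a basis of $L\otimes\mathbb Q$. For a suitable integer $q\ge1$, this basis divided by $q$ generates a group $\widetilde L\supseteq L$. In $\mathbb C[\widetilde L]$, the element $D_K$ is a unit times
$$1+\gamma_2t_2^q+\dots+\gamma_mt_m^q,\qquad\gamma_u>0.$$
The polynomial $1+\sum_{u\ge3}\gamma_ut_u^q$ is nonconstant. It is squarefree, since a repeated factor would divide its $t_3$-derivative, which is a monomial. Eisenstein's criterion in the variable $t_2$ now gives irreducibility in $\mathbb C[\widetilde L]$, and hence in $\mathbb C[L]$.

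Clearing denominators in (6) shows that $D_K$ divides $N_K$. Newton polytopes add under multiplication, and that of a nonzero $N_K$ lies inside that of $D_K$. The quotient is therefore a constant $\eta_K$, so $\mu_{K,u}=\eta_K$ for all $u$. By (6), $\sum_K\eta_K=0$. The total mass is $m\sum_K\eta_K=0$. ∎

**Step 5: Completing the identification.**

**Theorem 1 (Identification from a Deadline).** *Let two models satisfy Assumption 1 and have $f_j=f_j'$ for all large $j$, and let these data satisfy Assumption 2. Suppose that either*

*(a) $m=2$, with arbitrary context spaces, or*

*(b) both context sets are finite, of possibly different sizes.*

*Then $\bar y=\bar y'$. In particular, from each initial state, every state-based policy has the same value in both models.*

*Proof.* Fix $x$, $u$, and a coordinate $i$ of $y$. Let $\mu$ be the signed measure on $\mathcal Z\sqcup\mathcal Z'$ that equals $y_i(x,z,u)\,d\nu$ on the first part and $-y_i'(x,z,u)\,d\nu'$ on the second. Set
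$$\beta_z(v)=\begin{cases}b(u\mid x,z;v),&z\in\mathcal Z,\\ b'(u\mid x,z;\kappa v+w),&z\in\mathcal Z',\end{cases}$$
with $\kappa,w$ from Lemma 4. By (5), $\int\beta_z\,d\mu=0$ on $E$.

Subtracting the $Q$-value of action $u$ from all $Q$-values makes them affine functions on $E$. Their slopes are affinely independent by Assumption 1 and because $\kappa\ne0$. Lemma 5 shows that the total mass of $\mu$, which is $\bar y_i(x,u)-\bar y_i'(x,u)$, is zero. ∎

**Remark 2.** The Bellman constraint in [1] averages $Q$ under the softmax law, where we use the log-sum-exp of [2]. Consider an expert who uses that variant with $c=r$ and $V_0=0$. Then $V_j$ is the expected recorded reward-to-go, so it is known and Step 3 is unnecessary. Steps 2 and 4 give the conclusion of Theorem 1, with Assumption 2 replaced by the following: $v_j$ converges to a fixed point whose Jacobian has independent eigenvalues, and no coordinate of (4) vanishes.

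### D. The Assumptions Are Generic

Let $\Theta_k$ be the set of parameters $\theta=(\nu,P,c)$ on $k$ contexts with all probabilities positive. It is convex and relatively open, and we equip it with Lebesgue measure. The reward does not enter the assumptions, so one may take $r=c$.

**Theorem 2 (Genericity).** *Let $k\ge1$.*

*(a) With $V_0=0$, Assumptions 1 and 2 hold for almost every $\theta\in\Theta_k$.*

*(b) Adjoin a fixed probability space of further contexts, with integrable utilities and transition probabilities bounded away from zero. Treat its total weight as one more coordinate of $\nu$. Then Assumption 2 holds for almost every $(\theta,V_0)$.*

*Proof.* Since $m\le n$, Assumption 1 fails only on a proper algebraic subset of $\Theta_k$. We next prove Assumption 2 for almost every $(\theta,V_0)$, with or without the adjoined contexts.

For fixed $\theta$, the entries of $M(v)$ have a positive lower bound that does not depend on $v$. Thus $\mathcal B$ is a contraction of $E$ in the span norm. Its fixed point is analytic in $\theta$ by the implicit function theorem, and so are $M_\infty$ and $H$.

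Let $o_1,\dots,o_d$ be an orthonormal basis of $\mathbf 1^\perp$, and put $o=\sum_io_i$. Let $A$ be the operator induced by $M_\infty$ on $E$. The vector $\zeta_i=\operatorname{adj}(\lambda_iI-A)o$ is either zero or an eigenvector for $\lambda_i$. Writing $H_1$ for the first coordinate of $H$, consider
$$\det A,\qquad \prod_{i,l}H_1(\zeta_i,\zeta_l),\qquad \prod_{\pi}\big(\lambda_\pi^\alpha-\lambda_\pi^{\alpha'}\big)\quad(\alpha\ne\alpha'),\tag{7}$$
where $\lambda_\pi$ runs over all orderings of the eigenvalues. These countably many expressions are symmetric polynomials in the eigenvalues, with coefficients analytic in $\theta$. They are therefore analytic in $\theta$.

None vanishes identically. To see this, let the $\lambda_i$ be reciprocals of distinct large primes, so that
$$M^0=\tfrac1n\mathbf 1\mathbf 1^\top+\sum_i\lambda_io_io_i^\top$$
is a positive stochastic matrix. Take $c=0$ and $P(\cdot\mid x,z,u)=M^0(x,\cdot)+\epsilon_uo^\top$, where the $\epsilon_u$ are small, not all zero, and sum to zero. Give any adjoined contexts weight zero. Then $v^*=0$, $M_\infty=M^0$, and
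$$H_1(o_i,o_l)=\tfrac1m\sum_u\epsilon_u^2>0.$$
Each $\zeta_i$ is a nonzero multiple of $o_i$, so every expression in (7) is nonzero. By continuity, each stays nonzero when the adjoined contexts have sufficiently small positive weight.

Hence, for almost every $\theta$, Assumption 2(i) holds and $H(\xi_i,\xi_l)\ne0$ for all $i,l$. Fix such a $\theta$. By (4), $\sigma$ is a real-analytic function of $v_0\in E$ that equals $g^{-1}$ near $v^*$. None of its coordinates vanishes identically, so all are nonzero for almost every $v_0$. Equation (3) then gives Assumption 2(ii). The averaging in Lemma 2 computes the coefficients of (1) successively as limits of the data, so Assumption 2 defines a Borel set. Fubini's theorem completes this part.

For (a), we use potential shaping [19]. Replace $c$ by
$$c(x,z,u)+\sum_{x'}P(x'\mid x,z,u)V_0(x')-V_0(x),\tag{8}$$
and replace the terminal utility by zero. Each $V_j$ becomes $V_j-V_0$, and all control laws are unchanged. For fixed $V_0$, (8) is a measure-preserving bijection of $\Theta_k$. Choosing a $V_0$ for which almost every $\theta$ satisfies Assumption 2 proves (a). ∎

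### E. Finite Horizons

Theorem 1 uses arbitrarily long episodes. We now give three statements about finite ones.

**Theorem 3 (Finite Horizons).**

*(a) There is a finite $T_0=T_0(n,m,k)$ such that two models with at most $k$ contexts that share $f_0,\dots,f_{T_0-1}$ share every $f_j$. For such models, Theorem 1 thus needs agreement only at horizon $T_0$.*

*(b) Let $m=2$ and fix $B,\delta>0$. Consider all models, on arbitrary context spaces, with $|c|,|r|,|V_0|\le B$ and $\|P(\cdot\mid x,z,1)-P(\cdot\mid x,z,2)\|_1\ge\delta$. Fix one that satisfies Assumption 2. For every $\varepsilon>0$ there are $T$ and $\rho>0$ such that every model in the class with $\max_{j<T}\|f_j'-f_j\|\le\rho$ has $\|\bar y'-\bar y\|\le\varepsilon$.*

*(c) Let $k\le n$, $V_0=0$, and $T=k(m-1)+1$. For almost every $\theta\in\Theta_k$ and every $(x,u)$, the equations*
$$\sum_{j<T}\omega_j=1,\qquad \sum_{j<T}\omega_j\,p_j(x,u')=0\quad(u'\ne u)\tag{9}$$
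*have a unique solution $\omega$. Every model with at most $k$ contexts and the same $f_0,\dots,f_{T-1}$ satisfies*
$$\bar y(x,u)=\sum_{j<T}\omega_jf_j(x,u).\tag{10}$$

*Proof.* (a) Pairs of models with at most $k$ contexts form a semialgebraic set. Each $G_j=\|f_j-f_j'\|_2^2$ is analytic on the ambient Euclidean space and definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. By [20], every set definable in this structure is a finite union of definable connected analytic manifolds, called cells.

We claim that on any definable set, finitely many $G_j$ have the same common zeros as the whole family. We use induction on dimension, the empty set being trivial. On each cell, either every $G_j$ vanishes, or some $G_j$ does not vanish identically. In the second case its zeros in the cell form a definable set of smaller dimension, to which the induction hypothesis applies. This proves the claim and (a).

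(b) A model in this class is described by $V_0$ and the distribution of the array $(P,c,r)$ under $\nu$. The latter is a probability measure on a compact set, so the class is compact under weak convergence. The surrogate $\bar y$ is continuous on the class, and by induction so are each $V_j$ and $f_j$. If the claim failed for $T=l$ and $\rho=1/l$ for every $l$, a limit point would share all $f_j$ with the fixed model and have a different surrogate. This contradicts Theorem 1(a).

(c) Fix $x$. The $k\times m$ arrays $W_j(z,u)=\nu(z)b(u\mid x,z;v_j)$ lie in the affine space
$$\mathcal A=\Big\{W:\sum_uW(z,u)=\nu(z)\text{ for all }z\Big\},$$
which has dimension $T-1$. We have $p_j(x,u)=P_uW_j(\cdot,u)$, where the $n\times k$ matrix $P_u$ has columns $P(\cdot\mid x,z,u)$. For almost every $\theta$, all $P_u$ are injective.

Suppose that $W_0,\dots,W_{T-1}$ form an affine basis of $\mathcal A$. Equations (9) say that $\sum_j\omega_jW_j$ is the point of $\mathcal A$ whose only nonzero column is column $u$. They therefore have a unique solution. Moreover, for each $u'$ the vectors $p_j(x,u')$ span a space of dimension $k$. Any model with at most $k$ contexts and the same data thus has injective matrices $P'_{u'}$. In that model, (9) forces $\sum_j\omega_jW_j'(\cdot,u')=0$ for $u'\ne u$. Hence $\sum_j\omega_jW_j'(\cdot,u)=\nu'$, which gives (10).

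The affine basis property is the nonvanishing of a determinant that is analytic in $\theta$, so it remains to find one example. Consider the $T$ functions on $E$ given by $1$ and $b(u\mid x,z;\cdot)$, for $u\ge2$ and $z=1,\dots,k$. Give all contexts the same affinely independent transition vectors, with $c(x,z,1)=\log z$ and all other utilities zero. Then
$$b(u\mid x,z;v)=\frac{t_u}{z+t_2+\dots+t_m}\qquad(u\ge2),$$
where $(t_2,\dots,t_m)$ ranges over $(0,\infty)^{m-1}$ as $v$ varies. The denominators vanish on distinct hyperplanes, and no nonzero linear form vanishes identically on one of them. The $T$ functions are therefore linearly independent. This property is open in $\theta$, so by Theorem 2 it holds at some $\theta$ with independent eigenvalues.

At that $\theta$, express the functions in the linearizing coordinates $s=g^{-1}(v)$. By elimination, their span has a basis $\psi_0,\dots,\psi_{T-1}$ whose lowest terms, in graded lexicographic order, are distinct monomials $s^{\alpha^{(l)}}$. The lowest term of $\det[\psi_l(\Lambda^js)]_{j,l}$ is then
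$$\det\big[(\lambda^{\alpha^{(l)}})^j\big]_{j,l}\;s^{\sum_l\alpha^{(l)}},$$
whose coefficient is a nonzero Vandermonde determinant. A nonzero holomorphic function near $v^*$ cannot vanish at all real points. Some real $v_0$ therefore gives an affine basis, and (8) turns this into an example with $V_0=0$. ∎

### F. Limits of Identification

The MaxCausalEnt structure does not suffice without variation in time, and the two cases of Theorem 1 cannot be merged.

**Theorem 4 (Counterexamples).** *In each case below, there are two models that satisfy Assumption 1 and generate the same distribution of recorded trajectories at every horizon, but have different exact surrogates.*

*(a) $n=m=2$, each model has two contexts, $c=r$, and $V_0=0$. The expert is stationary, so Assumption 2 fails.*

*(b) $3\le m\le n$, there is a continuum of contexts, and Assumption 2 holds. Always choosing action 1 is the best state-based policy in one model and the worst in the other.*

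*Proof.* (a) Let the next state have one of two distinct positive distributions, determined by the action alone. Let the rewards be independent of the state, and put $a=\log3$. In the first model, the pair of action rewards is $(0,0)$ with probability $1/4$ and $(a,a)$ otherwise. In the second, it is $(0,a)$ or $(a,0)$ with equal probability.

Every $V_j$ is a constant vector, so $b\propto e^r$. In both models the action is uniform, and given the action, the reward equals $a$ with probability $3/4$. The interventional mean rewards are $3a/4$ and $a/2$.

(b) We construct a signed measure for which the conclusion of Lemma 5 fails. Identify $E$ with $\mathbf 1^\perp$. Let $G_0$ have small, linearly independent rows $g_2,\dots,g_m\in\mathbf 1^\perp$. Obtain $G_1$ by replacing $g_2$ with $g_2-g_3$, and $G_2$ by replacing $g_3$ with $g_3-g_2$. Up to a null set, the cone $\{G_0v\ge0\}$ is the disjoint union of $\{G_1v\ge0\}$ and $\{G_2v\ge0\}$.

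Take contexts $z=(i,a)\in\{0,1,2\}\times\mathbb R^{m-1}$. At every state, action 1 has utility zero and a uniform next state. Action $u\ge2$ has utility $a_u$ and transition vector $\frac1n\mathbf 1^\top-(G_i)_u$. Then
$$b(1\mid x,z;v)=\Phi(G_iv-a),\qquad \Phi(t)=\Big(1+\sum_{u\ge2}e^{-t_u}\Big)^{-1}.$$
The function $\Phi$ is the distribution function of $(\epsilon_u-\epsilon_1)_{u\ge2}$ for independent standard Gumbel variables $\epsilon_u$. Its characteristic function is
$$\varphi(\zeta)=\Gamma\Big(1+\mathrm i\sum_u\zeta_u\Big)\prod_u\Gamma(1-\mathrm i\zeta_u).$$
By Stirling's formula and Cauchy's estimates, $1/\varphi$ and its derivatives grow at most exponentially. Since $G_i$ has full row rank, $e^{-\|G_i^\top\zeta\|^2/2}/\varphi(\zeta)$ is a Schwartz function. It is the Fourier transform of a real Schwartz function $\rho_i$ with integral one. If $N$ is standard Gaussian on $E$, the convolution theorem gives
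$$\int\Phi(G_iv-a)\rho_i(a)\,da=\Pr[G_i(v-N)\ge0].$$
Let $\mu$ have densities $-\rho_0,\rho_1,\rho_2$ on the three copies of $\mathbb R^{m-1}$. Its total mass is one, while the decomposition of the cone gives
$$\int b(1\mid x,z;v)\,d\mu(z)=0\qquad\text{for all }x,v.\tag{11}$$

Give these contexts the distribution $|\mu|/\|\mu\|$, under which their utilities are integrable. By Theorem 2(b), we may add one further context and choose $V_0$ so that both assumptions hold. Let $\nu_0>0$ be the weight of the continuum. Define two models by setting $r^\pm(x,z,1)=\pm\,d\mu/d|\mu|$ on the continuum, with all other rewards zero.

By (11), at each state and time the events $\{U=1,R=1\}$ and $\{U=1,R=-1\}$ have equal probability. On both, the next state is uniform. Reversing the sign of the rewards therefore preserves the recorded process. However, $\bar r^\pm(x,1)=\pm\nu_0/\|\mu\|$ at every state, and all other mean rewards are zero. ∎

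## IV. Numerical Example

We illustrate (10) with a clinical model that can be solved exactly. A patient is *critical* or *stable*, and the doctor can *wait* or *treat*. At each step, an unrecorded condition is high-risk or low-risk with equal probability.

A critical patient who is not treated becomes stable with probability $0.05$ under high risk and $0.35$ under low risk. Treatment adds $0.1$ to the probability of being stable at the next step, and being stable already adds $0.5$. The doctor receives utility $20\log2$ in the stable state and pays $\log8$ for treating a low-risk patient. The terminal utility is zero.

Let $v_j$ be the value of the stable state minus that of the critical state. Then $v_{j+1}=20\log2+v_j/2$, and Assumption 2 holds with $\lambda_1=1/2$ by Remark 1. For $j=0,1,2$, the odds of treatment are $1,4,8$ under high risk and one eighth of these under low risk. The records of critical patients have the following probabilities, where "stable" refers to the next state.

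| $j$ | treat | treat and stable | wait and stable | stable given treat | stable given wait |
|---|---|---|---|---|---|
| 0 | $11/36$ | $1/16$ | $121/720$ | $0.205$ | $0.242$ |
| 1 | $17/30$ | $27/200$ | $73/600$ | $0.238$ | $0.281$ |
| 2 | $25/36$ | $43/240$ | $13/144$ | $0.258$ | $0.295$ |

At each of these steps, the behavior-averaged model reports that treatment is harmful. Solving (9) from the table alone gives the weights $(6/7,-5,36/7)$ for treating and $(24/7,-5,18/7)$ for waiting. Formula (10) returns
$$\frac67\cdot\frac1{16}-5\cdot\frac{27}{200}+\frac{36}7\cdot\frac{43}{240}=0.3,\qquad \frac{24}7\cdot\frac{121}{720}-5\cdot\frac{73}{600}+\frac{18}7\cdot\frac{13}{144}=0.2,$$
which are the true interventional probabilities. Both weight vectors have $\ell_1$ norm 11, so the extrapolation would amplify sampling error.

## V. Conclusion

We showed that a MaxCausalEnt expert who works toward a deadline generically reveals the causal model behind confounded records. This holds for independently resampled contexts, where past observations cannot serve as proxies. The observed transition matrices are Jacobians of the expert's Bellman operator, and one orbit of that operator determines the response to all continuation values, up to origin and scale. The exact surrogate follows for two actions or for finitely many contexts, and it need not follow otherwise.

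These results concern identification. They rely on exact time-homogeneity and exact soft optimality, and we prove no sample-complexity bound. The horizon in Theorem 3(a) is not explicit. The counterexample in Theorem 4(b) uses unbounded utilities that differ from the recorded reward. With three or more actions and infinitely many contexts, the cases of bounded utility and of $c=r$ remain open.
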